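# The complexity of monotone Nash equilibrium problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider games with N ≥ 2 players whose strategy sets are the unit balls of infinite dimensional Banach spaces and whose pseudo-gradient is monotone and Lipschitz continuous. We prove that an ε-equilibrium can be found with polynomially many (in 1/ε) evaluations at feasible points if and only if at most one of the spaces fails to be superreflexive. The degree of the polynomial is determined, within a factor of three, by the second largest martingale cotype index of the spaces. When the two largest indices are equal and finite, an averaged form of Korpelevich's method attains the optimal exponent for the Minty gap.

**Keywords:** Bregman projection, Korpelevich's method, Nash equilibrium, Oracle complexity, Superreflexive space.

**AMS Classification:** 49J40, 90C60, 91A10, 46B20.

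## 1 Introduction

Let $B_1,\dots,B_N$ be real Banach spaces with closed unit balls $C_1,\dots,C_N$. We endow $B=B_1\times\dots\times B_N$ with the norm $\|x\|=\max_i\|x^i\|$ and put $C=C_1\times\dots\times C_N$. Player $i$ chooses $x^i\in C_i$ in order to minimize a cost $\theta_i(x^i,x^{-i})$, which is convex and differentiable in $x^i$. The Nash equilibria are then the points $x\in C$ such that

$$\langle F(x),y-x\rangle\ge0\quad\forall y\in C,\qquad\text{where } F=(\nabla_{x^1}\theta_1,\dots,\nabla_{x^N}\theta_N).\tag{1}$$

The operator $F$ is the pseudo-gradient, and the game is called monotone when $F$ is monotone (see [19]).

The basic explicit method for (1) is due to Korpelevich [11]. Nemirovski [13] gave it a Bregman form and proved a rate of convergence for its averages. Iusem and Nasri [8] extended a variant with a line search to Banach spaces and applied it to games, in particular to a differential game with two players. In our setting their result is the following.

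**Theorem 1.1.** *Suppose that $B$ is reflexive and carries a Bregman function satisfying conditions H1–H5 of [8]. If $F$ is monotone and uniformly continuous on $C$, then the sequence generated by the method of [8] has weak cluster points, and each of them is an equilibrium.*

*Proof.* See Corollary 5.3 of [8]. □

The Bregman functions supplied in [8] are powers of uniformly convex and uniformly smooth norms, so every player needs a superreflexive space. A single player needs nothing of the kind.

**Theorem 1.2.** *Let $N=1$, let $F$ have Lipschitz constant 1, and measure the error by the excess cost.*

*i) In every norm, the conditional gradient method has error $O(1/n)$ after $n$ evaluations.*

*ii) In $\ell_p^d$, with $2\le p\le\infty$ and $2\le n\le d$, every deterministic method with $n$ steps has worst case error at least $c\,n^{-1-2/p}/\min\{p,\log d\}$.*

*Proof.* See [5], [9] for (i) and [6] for (ii). □

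We ask whether the geometric hypothesis in Theorem 1.1 reflects a real difficulty of games. A lower bound for general monotone operators would not settle this. Each of the $N$ blocks of a pseudo-gradient is a gradient, and each player can solve its own problem quickly in any space. Structure of this sort can help: matrix games have recently been solved faster than by the method of [13] (see [10]).

The lower bounds for games that we know of come from convex minimization [6], [14] or from bilinear problems [15]. Sharp results when the feasible set and the norm do not match appear in [1], [12]. The conditional gradient method converges for smooth monotone operators on compact sets [7], but that result gives no rate valid for all feasible sets.

Our answer is Theorem 6.3. Suppose that the spaces are infinite dimensional and $F$ is monotone and Lipschitz continuous. Let $q_1\ge q_2\ge\dots\ge q_N$ be the martingale cotype indices of the spaces; an index is finite exactly when the space is superreflexive. Then the number of evaluations at feasible points needed to bring the Minty gap below $\epsilon$ lies between

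$$\epsilon^{-q_2/2+o(1)}\qquad\text{and}\qquad\epsilon^{-\min\{q_1/2,\;q_2+1\}-o(1)}$$

if $q_2<\infty$. If $q_2=\infty$, it is at least $\exp(\epsilon^{-c})$ for small $\epsilon$. Thus one player may have an arbitrary space, but two may not. When $q_1=q_2<\infty$, the exponent is exactly $q_1/2$. We do not determine it exactly when $q_1>q_2$.

The main step is the construction of a smooth monotone game with two players that discloses one coordinate per evaluation, with constants that are only polylogarithmic in the dimension. Disclosing coordinates one at a time is a classical device [14], [2], and the use of $\ell_r$ norms with $r$ of order $\log n$ follows [6].

Section 2 collects definitions and known facts. Sections 3 and 4 state and analyze two algorithms. Section 5 constructs the game, Section 6 proves the main theorem, and Section 7 applies it to differential games.

## 2 Preliminaries

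**Definition 2.1.** *Let $\mathcal G$ be the class of games for which $F$ is monotone on $C$ and $\|F(x)-F(y)\|_*\le\|x-y\|$ for all $x,y\in C$. For $x\in C$, the Minty gap and the Nash error are*

$$\operatorname{Gap}(x)=\sup_{y\in C}\langle F(y),x-y\rangle,\qquad \operatorname{Nash}(x)=\sum_{i=1}^N\Big[\theta_i(x)-\inf_{C_i}\theta_i(\cdot,x^{-i})\Big].$$

*A deterministic method with $n$ evaluations chooses $n+1$ points of $C$, each an arbitrary function of the values of $F$ at the previous ones, and returns the last. A randomized method is a random choice of a deterministic one, such that the errors are measurable for each game.*

**Proposition 2.2.** *For a game in $\mathcal G$, if $\operatorname{Gap}(x)\le4$ then $\operatorname{Nash}(x)\le4\sqrt{\operatorname{Gap}(x)}$.*

*Proof.* By convexity, $\operatorname{Nash}(x)\le\sup_{z\in C}\langle F(x),x-z\rangle$. Taking $y=x+t(z-x)$ with $0<t\le1$ gives $\langle F(x),x-z\rangle\le\operatorname{Gap}(x)/t+4t$. Now optimize over $t$. □

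**Definition 2.3.** *Let $Y$ be a Banach space.*

*i) A number $q\ge2$ is admissible for $Y$ if some equivalent norm $|\cdot|$ satisfies*

$$|a|^q+|b|^q-2\left|\tfrac{a+b}2\right|^q\ge\|a-b\|^q\quad\forall a,b\in Y.\tag{2}$$

*The infimum of the admissible numbers is the martingale cotype index $q(Y)\in[2,\infty]$. We put $1/\infty=0$.*

*ii) A tree of length $\ell$ is a sequence $\psi_1,\dots,\psi_\ell$ in the unit ball of $Y^*$, where $\psi_i$ is a function of $\omega_1,\dots,\omega_{i-1}$ and the $\omega_i$ are independent uniform signs. We write $\rho(\ell)$ for the supremum of $\mathbb E\|\sum_i\omega_i\psi_i\|_*$ over all such trees.*

A number admissible for finitely many spaces is admissible for their product.

**Proposition 2.4.**

*i) $q(Y)<\infty$ if and only if $Y$ is superreflexive. In that case every $q>q(Y)$ is admissible, and $Y^*$ has an equivalent norm that is uniformly convex and uniformly smooth.*

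*ii) If $1/2\le s<1$ and $\rho(\ell)=O(\ell^s)$, then $q(Y)\le1/(1-s)$.*

*Proof.* See [4], [16]. For (ii) in this form, see also Theorem 4 and Lemmas 5 and 7 of [20]. □

As usual, $D_g(a,b)=g(a)-g(b)-\langle g'(b),a-b\rangle$.

**Proposition 2.5.** *Let $q$ be admissible for $Y$. There is a constant $K$ with the following property. For each $n$, the $q$-th power $g$ of some equivalent, uniformly convex and uniformly smooth norm satisfies, on the unit ball of $Y$,*

$$g\le K,\qquad D_g(a,b)\ge\|a-b\|^q-1/n.\tag{3}$$

*Proof.* Take $|\cdot|$ as in (2) and a norm $[\cdot]$ on $Y^*$ as in Proposition 2.4(i). The norm $(|\cdot|_*^2+\delta[\cdot]^2)^{1/2}$ is uniformly convex and uniformly smooth, hence so is its predual norm $|\cdot|_\delta$. As $\delta\downarrow0$, the function $g=|\cdot|_\delta^q$ increases to $|\cdot|^q$ uniformly on the ball. It remains to note that $D_g(a,b)\ge g(a)+g(b)-2g(\frac{a+b}2)$. □

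Such a $g$ satisfies H1–H5 (Proposition 2.5 of [8]). Let $\Pi(w,\eta)$ be the minimizer of $\langle\eta,\cdot\rangle+D_g(\cdot,w)$ on the unit ball of $Y$. It is the Bregman projection of $(g')^{-1}(g'(w)-\eta)$ onto that ball. The next inequality is the basic one of [13].

**Proposition 2.6.** *Let $g$ satisfy (3), let $w,z$ lie in the unit ball, and put $y=\Pi(w,\bar\eta)$, $w^+=\Pi(w,\eta)$ and $t=\max\{\|y-w\|,\|y-w^+\|\}$. Then*

$$\langle\eta,y-z\rangle\le D_g(z,w)-D_g(z,w^+)+t\|\eta-\bar\eta\|_*-t^q+2/n.$$

*Proof.* The optimality conditions and the three point identity give

$$\langle\eta,w^+-z\rangle\le D_g(z,w)-D_g(z,w^+)-D_g(w^+,w),$$
$$\langle\bar\eta,y-w^+\rangle\le D_g(w^+,w)-D_g(w^+,y)-D_g(y,w).$$

Add these to $\langle\eta-\bar\eta,y-w^+\rangle\le t\|\eta-\bar\eta\|_*$ and use (3). □

## 3 Statement of the algorithms

The first algorithm is Korpelevich's method in the form of [13].

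**Algorithm A.** Take $q$ admissible for $B$, a function $g$ on $B$ as in Proposition 2.5, and $\beta=n^{-1+2/q}$.

1. *Initialization:* $w^0=0$.
2. *Iterative step:* for $0\le k<n$, put $y^k=\Pi(w^k,\beta F(w^k))$ and $w^{k+1}=\Pi(w^k,\beta F(y^k))$.
3. *Output:* the average of the $y^k$.

The second algorithm uses no Bregman function on $B_1$. It eliminates the first player by an approximate best response, in the spirit of [3], and uses a fixed prediction in the first projection, as in [17]. Write $Y=B_2\times\dots\times B_N$ and $F=(F_1,F_Y)$.

**Algorithm B.** Take $q$ admissible for $Y$, a function $g$ on $Y$ as in Proposition 2.5, $\beta=n^{-1+1/q}$ and $\epsilon=n^{-1/q}$.

1. *Initialization:* $w^0=0\in Y$.
2. *Iterative step:* for $0\le k<n$, put $y^k=\Pi(w^k,\beta F_Y(0))$ and $a=0\in B_1$. While
$$\Gamma(a):=\sup_{s\in C_1}\langle F_1(a,y^k),a-s\rangle>\epsilon,$$
choose $s\in C_1$ with $d:=\langle F_1(a,y^k),a-s\rangle\ge\Gamma(a)-\epsilon/2$, and replace $a$ by $a+\min\{1,d/4\}(s-a)$. Call the final point $a^k$, and put $w^{k+1}=\Pi(w^k,\beta F_Y(a^k,y^k))$.
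3. *Output:* the average of the $(a^k,y^k)$.

## 4 Convergence analysis

**Proposition 4.1.** *For a game in $\mathcal G$, Algorithm A uses $2n$ evaluations, and its output satisfies $\operatorname{Gap}\le(K+3)n^{-2/q}$.*

*Proof.* In Proposition 2.6 we have $\|\eta-\bar\eta\|_*\le\beta t$. Considering $t\le n^{-1/q}$ and $t\ge n^{-1/q}$ separately shows that $\beta t^2-t^q\le1/n$. Summation gives $\beta\sum_k\langle F(y^k),y^k-z\rangle\le K+3$ for all $z\in C$. By monotonicity, $F(y^k)$ may be replaced by $F(z)$. □

**Proposition 4.2.** *For a game in $\mathcal G$, Algorithm B uses $O(n^{1+1/q})$ evaluations, and its output satisfies $\operatorname{Gap}\le(K+4)n^{-1/q}$.*

*Proof.* Let $\Delta=\theta_1(a,y^k)-\inf_{C_1}\theta_1(\cdot,y^k)$, so that $\Delta\le\Gamma(a)$. An inner step with coefficient $t$ lowers $\Delta$ by at least $td-2t^2$. After the first step $\Delta\le5$, whether $d\ge4$ or not.

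Since $d\ge\Gamma(a)/2$, each later step lowers $\Delta$ by at least

$$\min\{d,4\}^2/8\ge\max\{\Delta,\epsilon\}^2/32.$$

While $\Delta>\epsilon$, the number $1/\Delta$ therefore grows by at least $1/32$ per step. Afterwards at most $32/\epsilon$ steps are possible. Hence each inner loop uses $O(1/\epsilon)$ evaluations.

In Proposition 2.6 we now have $\|\eta-\bar\eta\|_*\le\beta$, and $\beta t-t^q\le1/n$. Thus, for all $(s,z)\in C$,

$$\frac1n\sum_k\langle F_Y(a^k,y^k),y^k-z\rangle\le(K+3)\epsilon,\qquad\langle F_1(a^k,y^k),a^k-s\rangle\le\epsilon.$$

Average the second inequality, add the first, and use monotonicity. □

## 5 A game with two players in $\mathbb R^n$

Here the first player controls the odd coordinates of $z\in\mathbb R^n$, and the second controls the even ones. This section proves the following result.

**Proposition 5.1.** *There are absolute constants $n_0,c_0$ such that for each $n\ge n_0$ there exist $\tau\in(0,1/100)$ and costs $\vartheta_1,\vartheta_2\in C^2(\mathbb R^n)$, with pseudo-gradient $T$, having these properties.*

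*i) $\|\nabla\vartheta_i(z)-\nabla\vartheta_i(z')\|_1\le\frac12\|z-z'\|_\infty$ for $i=1,2$.*

*ii) $T$ is monotone on $\mathbb R^n$.*

*iii) For each $k$, on the set $\{z:|z_s|<\tau\text{ for all }s\ge k\}$ both costs depend only on $z_1,\dots,z_k$.*

*iv) If $z_n\le1/2$ and $z^*\in[2,2+\tau]^n$, then $\langle T(z),z-z^*\rangle\ge(\log n)^{-c_0}\|z-z^*\|_\infty^2$.*

We first build a zero-sum game on the set where the coordinates decrease slowly. Outside that set we shift the coordinates and truncate the game where they decrease too fast. A convex cost common to both players then absorbs the errors made in gluing the pieces.

Put $r=\lceil2\log_2n\rceil$ and assume $r\ge4$. We write $a\lesssim b$ when $a\le r^cb$ for an absolute constant $c$. The symbol $\partial$ denotes differentiation along a fixed vector $u$. We call $u$ odd or even when it is supported on odd or even coordinates. Finally, $k\preceq s$ means that $1\le k\le s$ and $k\equiv s\pmod 2$.

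### The zero-sum part

Let $v_0=1$ and $\mathcal V=\{v\in\mathbb R^n:v_s\ge(1-1/r)v_{s-1}\text{ for }1\le s\le n\}$. For a parameter $\gamma\in(0,1]$, put $b=(1+\gamma)/r$. For positive $v$ define

$$w_s=v_s^{-r},\qquad S_s=1+\sum_{k\preceq s}w_k,\qquad\lambda_s=w_s/S_s,\qquad A_s=S_s^{-b},$$

with $S_{-1}=S_0=1$. Set $L_0=0$ and

$$L_i=\sum_{s=1}^{i-1}(-1)^sA_{s-1}A_s+\tfrac12(-1)^iA_{i-1}A_i\qquad(1\le i\le n).$$

For fixed $i$, the derivative of $L_i$ with respect to $A_s$ is $(-1)^sm_s$, where

$$m_s=A_{s-1}-A_{s+1}\ \ (s\le i-2),\qquad m_{i-1}=A_{i-2}-\tfrac12A_i,\qquad m_i=\tfrac12A_{i-1}.$$

These numbers are nonnegative, and $\sum_{k\preceq s\le i}m_s\le A_{k-1}$ for each $k$. Put $\xi_k=u_k/v_k$ and

$$[\xi]_s=\frac1{S_s}\sum_{k\preceq s}w_k\xi_k,\qquad V_s=[\xi^2]_s-[\xi]_s^2,\qquad W_k=\sum_{k\preceq s\le i}\frac{m_sA_s}{S_s}.$$

We measure curvature by the diagonal quadratic form

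$$Q_i(u)=\sum_{s\le i}m_sA_s[\xi^2]_s=\sum_{k\le i}w_kW_k\xi_k^2.\tag{4}$$

**Lemma 5.2.** *One can choose $\gamma\gtrsim1$ so that the following hold for $v\in\mathcal V$ and $0\le k\le i\le n$.*

*i) $A_s^2[\xi^2]_s\lesssim Q_i(u)$ for $1\le s\le i$.*

*ii) $\partial^2L_i\gtrsim Q_i(u)$ for odd $u$, and $-\partial^2L_i\gtrsim Q_i(u)$ for even $u$.*

*iii) $Q_i(u)+|\partial^2L_i|\lesssim\|u\|_\infty^2$.*

*iv) $|L_i-L_k|\lesssim A_k^2$ and $|\partial(L_i-L_k)|^2\lesssim A_k^2\,Q_i(u)$.*

*Proof.* On $\mathcal V$ we have $w_s\le4w_{s-1}$, whence $S_s\le5S_{s-1}$. Since also $S_{s-2}\le S_s$,

$$\tfrac15\le S_s/S_{s-1}\le5,\qquad1-\lambda_s\ge\tfrac1{25}.\tag{5}$$

In particular, consecutive $A_s$ are comparable. Differentiation gives

$$\partial A_s=(1+\gamma)A_s[\xi]_s,\qquad\partial^2A_s=-(1+\gamma)A_s\big((r+1)V_s-\gamma[\xi]_s^2\big).\tag{6}$$

i) Let $f(a)=a^{2+1/b}$. Then $f(A_s)=A_s^2/S_s$ and $f'(A_{s-1})\lesssim A_s/S_s$. By convexity, $f'(A_{s-1})m_s\ge f(A_{s-1})-f(A_{s+1})$ for $s\le i-2$. For $s\in\{i-1,i\}$ we have $m_s\ge A_{s-1}/2$, so $f'(A_{s-1})m_s\ge f(A_{s-1})$. Summing, we get

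$$W_k\gtrsim A_k^2/S_k.\tag{7}$$

As $W_k\ge W_s$ for $k\preceq s$, (4) gives $Q_i(u)\ge W_sS_s[\xi^2]_s$, and (i) follows.

ii) We prove an inequality of Hardy type. Put $\eta_k=\xi_k-[\xi]_{k-2}$. The updating formulas for a weighted mean and variance read

$$[\xi]_s=\sum_{k\preceq s}\lambda_k\eta_k,\qquad S_sV_s=\sum_{k\preceq s}w_k(1-\lambda_k)\eta_k^2.$$

By the second formula, (5) and (7),

$$\sum_{s\le i}m_sA_sV_s\gtrsim\sum_{k\le i}\lambda_kA_k^2\eta_k^2.$$

Since $\lambda_k/A_k\le(S_k^b-S_{k-2}^b)/b$, the first formula and the Cauchy–Schwarz inequality give $A_s[\xi]_s^2\le r\sum_{k\preceq s}\lambda_kA_k\eta_k^2$. Therefore

$$\sum_{s\le i}m_sA_s[\xi]_s^2\le r\sum_{k\le i}\lambda_kA_kA_{k-1}\eta_k^2\le r^{c_1}\sum_{s\le i}m_sA_sV_s,\tag{8}$$

where $c_1>0$ is absolute and does not depend on $\gamma$. We fix $\gamma=r^{-c_1}$.

If $u$ is odd or even, then $\partial^2L_i=\sum_s(-1)^sm_s\partial^2A_s$. By (6) and (8), this has the stated sign and absolute value at least $r\sum_sm_sA_sV_s\gtrsim Q_i(u)$.

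iii) Let $\|u\|_\infty\le1$ and $a_s=S_s^{-\gamma/r}$. Comparison with an integral gives $\sum_s\lambda_sa_s^2\le r/\gamma\lesssim1$. We have $|\xi_k|\le S_s^{1/r}$ for $k\preceq s$, and $A_{s-1}-A_{s+1}\le\lambda_{s+1}A_{s-1}$. It follows that

$$Q_i(u)\lesssim1+\sum_s\lambda_sa_s^2\lesssim1,\qquad|\partial A_s|\le2a_s,\qquad|\partial A_{s-1}-\partial A_{s+1}|\lesssim\lambda_{s+1}a_{s+1}.$$

These estimates and (6) bound both sums in the identity

$$\partial^2L_i=\sum_{s=1}^i(-1)^sm_s\partial^2A_s+\sum_{s=1}^{i-1}(-1)^s\partial A_s\,(\partial A_{s-1}-\partial A_{s+1}).$$

iv) The products $A_{s-1}A_s$ are nonincreasing, so the alternating series estimate gives $|L_i-L_k|\le A_{k-1}A_k$. The coefficients $m_s$ of $L_i$ and of $L_k$ agree for $s\le k-2$. Hence, summing over positive indices only,

$$|\partial(L_i-L_k)|\le\sum_{s=k-1}^im_s|\partial A_s|+\sum_{s=k-1}^kA_{s-1}|\partial A_s|.$$

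For the first sum use the Cauchy–Schwarz inequality and $\sum_{s\ge k-1}m_sA_s\lesssim A_k^2$. For the second use (i). □

### Extension to the whole space

Fix two smooth functions on $\mathbb R$, independently of $n$:

- a nonincreasing $\chi$, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$;
- a convex $\zeta$, vanishing on $(-\infty,4]$, such that $\zeta''$ has compact support and $\zeta''\ge1$ on $[5,10]$.

A nonnegative function on $\mathbb R$ satisfies $f'^2\le2\|f''\|_\infty f$. Thus $\chi'^2\lesssim\min\{\chi,1-\chi\}$.

Let $J=\lceil r/\gamma\rceil$. Let $M\ge2(J+1)$ be a power of $r$ with absolute exponent, to be fixed in Lemma 5.3. For $0\le j\le J+1$ put

$$\varepsilon_j=\frac{2^{-j}}{100rM},\qquad\kappa_j=\varepsilon_j^{2+2\gamma},\qquad f_j=12r\varepsilon_j,\qquad\sigma_j(t)=t+f_j\,\chi\Big(\frac t{Mf_j}\Big).$$

We apply $\sigma_j$ to vectors coordinatewise. With $z_0=1$, define for $0\le j\le J$ and $1\le i\le n$

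$$\nu_{ji}=(z_{i-1}^2+z_i^2+\varepsilon_j^2)^{1/2},\qquad\delta_j=\frac{J+1-j}{8r(J+1)},$$

$$\varphi_{ji}=\frac{(1-\frac1{2r})z_{i-1}-z_i+\delta_j\nu_{ji}+\zeta(\nu_{ji})}{\varepsilon_j}-1,\qquad e_{ji}=(\varphi_{ji})_+^{r+1},\qquad R_j=\sum_ie_{ji}.$$

The functions $\varphi_{ji}$ and $R_j$ are convex. Write $|u|_i^2=u_{i-1}^2+u_i^2$, with $u_0=0$. Direct differentiation gives

$$(\partial\varphi_{ji})^2+(\varphi_{ji})_+\partial^2\varphi_{ji}\lesssim\varepsilon_j^{-2}|u|_i^2,\qquad\partial^2\varphi_{ji}\ge\delta_j\varepsilon_j\nu_{ji}^{-3}|u|_i^2.\tag{9}$$

Since $\zeta(t)\ge5(t-10)$, we also have

$$\varepsilon_0(\varphi_{0i}+1)\ge3\nu_{0i}-50.\tag{10}$$

For $1\le j\le J+1$, let $U_j$ be the open set where $R_l<3$ for all $l<j$.

**Lemma 5.3.** *For a suitable $M\lesssim1$, the following hold when $1\le j\le J+1$ and $z\in U_j$.*

*i) $\nu_{0i}\le18$ for all $i$. If $j\le J$ and $\varphi_{ji}>0$, then $\nu_{ji}\le2Mf_j$.*

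*ii) $\sigma_j(z)\in\mathcal V$.*

*iii) Items (ii)–(iv) of Lemma 5.2 hold for the functions $L_i\circ\sigma_j$, with $A_k$ and $Q_i$ computed at $v=\sigma_j(z)$.*

*Proof.* On $U_j$ we have $\varphi_{li}\le2$ for all $l<j$.

i) The first claim follows from (10). For the second, note that

$$\frac{\nu_{ji}}{8r(J+1)}\le\varepsilon_{j-1}(\varphi_{j-1,i}+1)-\varepsilon_j(\varphi_{ji}+1)\le5\varepsilon_j.$$

ii) We have $z_i\ge(1-\frac1{2r})z_{i-1}-6\varepsilon_j$, that is, $z_i+f_j\ge(1-\frac1{2r})(z_{i-1}+f_j)$. In particular, all the numbers $z_i+f_j$ are positive. For $t>-f_j$ we have $1-1/M\le\sigma_j(t)/(t+f_j)\le1$. The claim follows because $M\ge2r$.

iii) The quantities $|\sigma_j'-1|$ and $|\sigma_j\sigma_j''|$ are at most $c/M$, with $c$ absolute. The chain rule replaces $u_k$ by $\sigma_j'(z_k)u_k$, which changes $Q_i$ by a bounded factor. It also adds $\sum_k(\partial L_i/\partial v_k)\,\sigma_j''(z_k)u_k^2$ to the second derivative. Since $|\partial L_i/\partial v_k|=(1+\gamma)w_kW_k/v_k$, this term has absolute value at most $2cQ_i(u)/M$. We fix $M$ so large that it is absorbed by the bound of Lemma 5.2(ii). □

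We describe the partition of unity by a random experiment whose probabilities depend on $z$.

- At stage $j=0,\dots,J$, continue with probability $\chi(R_j)$, or stop with outcome $(j,i)$ with probability $(1-\chi(R_j))e_{ji}/R_j$. The latter is understood to be zero if $R_j\le1$.
- At stage $J+1$, toss $n$ independent coins, the $i$-th showing heads with probability $\chi(z_i/\varepsilon_{J+1})$. The outcome is $(J+1,i)$, where $i$ is the position of the first head, or $i=n$ if there is none.

For the outcome $(j,i)$, put $P=L_i\circ\sigma_j$ and let $Q$ be $Q_i$ computed at $\sigma_j(z)$. When $j=0$, put instead $P=0$ and $Q=0$. Define

$$G(z)=\mathbb E\,P(z).$$

For $j\ge1$, the probability of $(j,i)$ has closed support contained in $U_j$. Hence $G\in C^2(\mathbb R^n)$, and $\mathbb E\,Q(u)$ is continuous in $z$. By Lemma 5.3(i) and the definition of the last stage, every outcome $(j,i)$ with $j\ge1$ and positive probability satisfies

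$$i=n\quad\text{or}\quad z_i\le2Mf_j.\tag{11}$$

The common cost is the convex $C^2$ function $\Phi=\sum_{j=0}^{J+1}\Phi_j$, where

$$\Phi_j=\kappa_j\Big[\Big(1+\sum_i(\varphi_{ji})_+^r\Big)^{2/r}-1\Big]\ \ (j\le J),\qquad\Phi_{J+1}=\kappa_{J+1}\sum_i\zeta\Big(\frac{5z_i}{\varepsilon_{J+1}}\Big).$$

For $z\in U_1$ we introduce the diagonal form $H=\sum_{j=0}^{J+1}\kappa_jH_j$. With $U_0=U_1$, put for $j\le J$

$$H_j(u)=\frac1{\varepsilon_j^2R_j}\sum_i(\varphi_{ji})_+^{r-1}|u|_i^2\quad\text{if }z\in U_j\text{ and }R_j\ge1,$$

and $H_j=0$ otherwise. Let $H_{J+1}(u)$ be the sum of $u_i^2/\varepsilon_{J+1}^2$ over the indices with $\varepsilon_{J+1}\le z_i\le2\varepsilon_{J+1}$.

**Lemma 5.4.** *We have $\partial^2\Phi\lesssim\|u\|_\infty^2$ on $\mathbb R^n$, and $H(u)\lesssim\partial^2\Phi$ on $U_1$.*

*Proof.* For $\Phi_{J+1}$ both bounds follow from the choice of $\zeta$ and from $\varepsilon_{J+1}^{2\gamma}\le n^{-4}$.

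Fix $j\le J$, write $\varphi=\varphi_{ji}$, and let sums run over the indices $i$ with $\varphi>0$. With $\Sigma=1+\sum\varphi^r$,

$$\partial^2\Phi_j=2\kappa_j\Sigma^{2/r-1}\Big[\sum\varphi^{r-1}\partial^2\varphi+(r-1)\sum\varphi^{r-2}(\partial\varphi)^2-\frac{r-2}\Sigma\Big(\sum\varphi^{r-1}\partial\varphi\Big)^2\Big].$$

Hölder's inequality gives $\sum\varphi^{r-2}\le2\Sigma^{1-2/r}$. Together with (9) and $J\lesssim1$, this proves the first claim.

By the Cauchy–Schwarz inequality, the bracket is at least its first term. If $z\in U_j$, then $\nu_{ji}\lesssim\varepsilon_j$ whenever $\varphi>0$, by Lemma 5.3(i) and $\varepsilon_0\gtrsim1$. So (9) gives $\partial^2\varphi\gtrsim\varepsilon_j^{-2}|u|_i^2$. If moreover $R_j\ge1$, Hölder's inequality gives $\Sigma\le3R_j$. Hence $\partial^2\Phi_j\gtrsim\kappa_jH_j(u)$. □

**Lemma 5.5.** *On a dense subset of $U_1$, for all $u$,*

$$|\partial^2G-\mathbb E\,\partial^2P|\lesssim H(u)+\sqrt{H(u)\,\mathbb E\,Q(u)}.$$

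*Proof.* We work on the dense open set where each probability in the experiment is either positive or identically zero nearby. Let $p$ be the probability of the move made at stage $j$; at the last stage, the move is the whole vector of coins. Put $X_j=\partial p/p$ and $Z_j=\partial^2p/p$, and set both equal to zero if stage $j$ is not reached. Given the earlier moves, $X_j$ and $Z_j$ have mean zero. The product rule gives

$$\partial^2G-\mathbb E\,\partial^2P=\sum_j\mathbb E\Big[2X_j\,\partial P+\Big(Z_j+2X_j\sum_{l<j}X_l\Big)P\Big].\tag{12}$$

We first show that

$$\mathbb E\,(X_j^2+|Z_j|)\lesssim H_j(u).\tag{13}$$

Let $j\le J$. We may assume that $z\in U_j$ and $R=R_j\ge1$, since otherwise the left side vanishes. By (9) and the Cauchy–Schwarz inequality,

$$\frac1R\sum_i\Big(\frac{(\partial e_{ji})^2}{e_{ji}}+|\partial^2e_{ji}|\Big)+\Big(\frac1R\sum_i|\partial e_{ji}|\Big)^2\lesssim H_j(u).$$

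The probabilities of the moves are $\chi(R)$ and $\pi(R)e_{ji}$, where $\pi(R)=(1-\chi(R))/R$. We have $|\pi^{(l)}|\lesssim R^{-1-l}$ for $l\le2$, and $\pi'^2\lesssim\pi R^{-3}$. Also $\chi'^2\lesssim\chi$, and $\chi$ is constant for $R\ge2$. So the product rule yields (13).

For $j=J+1$, let $X^{(i)},Z^{(i)}$ be the corresponding quantities for the $i$-th coin. They vanish unless $\varepsilon_{J+1}\le z_i\le2\varepsilon_{J+1}$, and $\mathbb E[(X^{(i)})^2+|Z^{(i)}|]\lesssim u_i^2/\varepsilon_{J+1}^2$. When the stage is reached,

$$X_j=\sum_iX^{(i)},\qquad Z_j=X_j^2-\sum_i(X^{(i)})^2+\sum_iZ^{(i)}.$$

Thus (13) follows by independence.

Because the means vanish, we may subtract from $P$, in the $j$-th term of (12), any nonrandom function $P_j$ defined near $z$. We claim that $P_j$ can be chosen so that, whenever stage $j$ is reached,

$$|P-P_j|\lesssim\kappa_j,\qquad|\partial(P-P_j)|^2\lesssim\kappa_jQ(u).\tag{14}$$

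For $j=0$ take $P_0=0$, and use Lemma 5.3(iii) with $k=0$, together with $\kappa_0\gtrsim1$.

For $j\ge1$, let $k\ge0$ be maximal with $z_1,\dots,z_k>2Mf_j$, and take $P_j=L_k$. Consider an outcome $(j',i)$ with $j'\ge j$. Near $z$ we have $P_j=L_k\circ\sigma_{j'}$, and $i\ge k$ by (11). If $k=n$, then $P=P_j$. Otherwise $v=\sigma_{j'}(z)$ satisfies $v_{k+1}\le3Mf_j$, so that

$$A_k^2\lesssim A_{k+1}^2\le v_{k+1}^{2+2\gamma}\lesssim\kappa_j.$$

Now (14) follows from Lemma 5.3(iii).

Finally, insert (13) and (14) in (12). Use the Cauchy–Schwarz inequality, the bound $2\kappa_j|X_jX_l|\le\kappa_jX_j^2+\kappa_lX_l^2$ for $l<j$, and $J\lesssim1$. □

*Proof of Proposition 5.1.* Put $\tau=\varepsilon_{J+1}/10$ and

$$\vartheta_1=\Lambda\Phi+G,\qquad\vartheta_2=\Lambda\Phi-G,$$

where $\Lambda\lesssim1$ is chosen below. At the end we divide both costs by a power of $r$.

i) Lemmas 5.3–5.5 give $|\partial^2\vartheta_i|\lesssim\|u\|_\infty^2$ on a dense subset of $U_1$, hence on $U_1$. The same bound holds outside $U_1$, where $G$ vanishes locally. Polarization and the final normalization give (i).

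ii) Let $u',u''$ be the odd and even parts of $u$. Then

$$\langle T'(z)u,u\rangle=\Lambda\,\partial_u^2\Phi+\partial_{u'}^2G-\partial_{u''}^2G.$$

Apply Lemmas 5.3(iii) and 5.5 to $u'$ and $u''$, and then the arithmetic–geometric mean inequality. Since $Q$ and $H$ are diagonal, we obtain

$$\partial_{u'}^2G-\partial_{u''}^2G\ge r^{-c}\,\mathbb E\,Q(u)-r^cH(u)$$

with $c$ absolute. By Lemma 5.4 we can fix $\Lambda\lesssim1$ so that

$$\langle T'(z)u,u\rangle\gtrsim\mathbb E\,Q(u)+\partial^2\Phi\ge0.\tag{15}$$

This extends to $U_1$ by continuity, and it is clear outside $U_1$.

iii) On the set in question, $\varphi_{ji}<0$ for all $j$ and all $i>k$. The terms of $\Phi_{J+1}$ with $i\ge k$ vanish, and the $k$-th coin surely shows heads. So only outcomes with $i\le k$ occur. Their probabilities, the corresponding functions $P$, and $\Phi$ involve only $z_1,\dots,z_k$.

iv) At $z^*$ we have $\nu_{ji}\le3$ and $\varphi_{ji}<0$ for all $j,i$. Near $z^*$, therefore, $\Phi=\Phi_{J+1}$ and $G=L_n$. Since $w_s\le n^{-2}$ at $z^*$ and $\varepsilon_{J+1}^{2\gamma}\le n^{-4}$, we get $\|T(z^*)\|_1\lesssim1/n$.

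Let $u=z-z^*$, so that $\|u\|_\infty\ge3/2$. For $n\ge n_0$ it is enough to prove that

$$I:=\langle T(z)-T(z^*),u\rangle\gtrsim\|u\|_\infty^2.$$

Integrating (15) along $z(t)=z^*+tu$ and using convexity gives

$$I\gtrsim\Phi_0(z)+\int_0^1\mathbb E\,Q(u)\big|_{z(t)}\,dt.$$

If $\|z\|_\infty\ge30$, then $\Phi_0(z)\gtrsim\|u\|_\infty^2$ by (10). Otherwise we need only $I\gtrsim1$. This holds if $R_0(z)\ge1$, because then $\Phi_0(z)\ge\kappa_0(2^{2/r}-1)$.

Suppose that $R_0(z)<1$. By convexity, $R_0<1$ along the segment, so every outcome $(j,i)$ has $j\ge1$. Let $t\in[0.9,1]$ and $v=\sigma_j(z(t))$. Since $z_n(t)\le0.7$, (11) implies $v_i\le1$. Let $s\le i$ be the first index with $v_s\le1$. Then $S_s\le25n$ by (5), so $A_s\gtrsim1$.

The indices $k\preceq s$ with $v_k>3/2$ have total weight $\sum w_k\le n(2/3)^r\le1$. The others have total weight at least $w_s\ge1$. Each of them satisfies $|u_k|\ge1/2$, hence $|\xi_k|\ge1/3$. It follows that $[\xi^2]_s\ge1/27$, and Lemma 5.2(i) gives $Q(u)\gtrsim1$. This holds for every outcome and every $t\in[0.9,1]$, so $I\gtrsim1$. □

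## 6 Complexity analysis

To place this game in given Banach spaces we need functionals that a method cannot guess. We obtain them as long blocks of a nearly extremal martingale. The first lemma uses a value function argument of the kind found in [18].

**Lemma 6.1.** *For a tree of length $\ell$ and a fixed set $I\subset\{1,\dots,\ell\}$,*

$$\mathbb E\Big(\Big\|\sum_{i\in I}\omega_i\psi_i\Big\|_*-\rho(|I|)\Big)_+\le\sqrt\ell.$$

*Proof.* Let $\Psi_k(\phi)$ be the supremum of $\mathbb E\|\phi+\sum_i\omega_i\psi_i\|_*$ over trees of length $k$. It is Lipschitz continuous in $\phi$ with constant 1. Joining two trees at a new root shows that

$$\tfrac12\big[\Psi_{k-1}(\phi+\psi)+\Psi_{k-1}(\phi-\psi)\big]\le\Psi_k(\phi)\qquad(\|\psi\|_*\le1).$$

Thus $\Psi_{k-1}(\phi+\omega\psi)\le\Psi_k(\phi)+\omega c$ for $\omega=\pm1$, where $|c|\le1$ and $c$ does not depend on $\omega$. Iterating along $I$ gives

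$$\Big\|\sum_{i\in I}\omega_i\psi_i\Big\|_*\le\rho(|I|)+\sum_{i\in I}\omega_ic_i,$$

where $c_i$ depends only on earlier signs. The last sum has second moment at most $\ell$. □

**Proposition 6.2.** *Let $Y$ be infinite dimensional, $0<h\le n^{-1/q(Y)}/40$, and $\tau,\eta>0$. There is a random sequence $\phi_1,\dots,\phi_n$ in the unit ball of $Y^*$, taking finitely many values, such that:*

*i) for each realization, some $x^*$ in the unit ball of $Y$ satisfies $h\le\langle\phi_j,x^*\rangle\le(1+\tau)h$ for all $j$;*

*ii) $\mathbb E\langle\phi_j,x\rangle^2\le\eta$ whenever $x$ is a function of $\phi_1,\dots,\phi_{j-1}$ with values in the unit ball of $Y$.*

*Proof.* Suppose first that $q(Y)=2$, and take $\ell\ge1/\eta$. By Dvoretzky's theorem there are $g_1,\dots,g_{n\ell}\in Y^*$ with $\frac12\|a\|_2\le\|\sum a_ig_i\|_*\le\|a\|_2$ for all $a$. Split them into $n$ groups of size $\ell$, and choose $\phi_j$ uniformly and independently from the $j$-th group. Then (ii) holds, because $\sum_i\langle g_i,x\rangle^2\le1$. The functional $\sum a_j\phi_j\mapsto h\sum a_j$ has norm at most $2h\sqrt n<1$, so Helly's lemma gives (i).

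Now let $q=q(Y)>2$. Take a power of two $m$ with $4n\le m<8n$. Choose $s\in(1/2,1-1/q)$ with $m^{s-1}\ge\frac12m^{-1/q}$. The function $\rho$ is nondecreasing, so Proposition 2.4(ii) shows that $\rho(\ell)/\ell^s$ is unbounded along the powers of two. Hence there are arbitrarily large powers of two $\ell$ such that

$$\rho(\ell')\le(\ell'/\ell)^s\rho(\ell)\quad\text{for all powers of two }\ell'\le\ell.$$

For such $\ell$ write $\rho=\rho(\ell)$. Taking $\ell'=1$ shows that $\rho\ge\ell^s$.

Choose a tree whose sum $\Sigma$ satisfies $\mathbb E\|\Sigma\|_*\ge\rho-1$. Split $\Sigma$ into consecutive blocks $\Delta_1,\dots,\Delta_m$ of equal length. Lemma 6.1 implies $\mathbb E(\rho-\|\Sigma\|_*)_+\le1+\sqrt\ell$. Since $\sqrt\ell/\rho\to0$, that lemma and Markov's inequality show that for large $\ell$, with probability at least $1/2$,

$$\|\Sigma\|_*>\tfrac78\rho,\qquad\max_t\|\Delta_t\|_*\le2m^{-s}\rho,\qquad\max_{|I|=m/4}\Big\|\sum_{t\in I}\Delta_t\Big\|_*\le\tfrac58\rho.$$

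On this event, choose $x^*$ in the unit ball with $\langle\Sigma,x^*\rangle\ge\frac78\rho$. After removing the $m/4$ largest numbers $\langle\Delta_t,x^*\rangle$, the rest add up to at least $\rho/4$. So each removed number is at least $\rho/(3m)$. With $\hat\Delta_t=\Delta_t/(2m^{-s}\rho)$, we find indices $t_1<\dots<t_n$ such that

$$1\ge\langle\hat\Delta_{t_j},x^*\rangle\ge m^{s-1}/6\ge h.$$

There are then integers $0\le l_j\le\log(1/h)/\log(1+\tau)$ for which $\phi_j=(1+\tau)^{-l_j}\hat\Delta_{t_j}$ satisfies (i).

The number $R$ of possible patterns $(t_j,l_j)_{j\le n}$ does not depend on $\ell$. Some fixed pattern therefore works on an event of probability at least $1/(2R)$, and we condition on that event.

A function $x$ as in (ii), extended by zero where it is undefined, depends only on the signs preceding block $t_j$. Before conditioning, $\mathbb E\langle\Delta_{t_j},x\rangle^2\le\ell$ by orthogonality. After conditioning, therefore,

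$$\mathbb E\langle\phi_j,x\rangle^2\le2Rm^2\ell^{1-2s},$$

which is at most $\eta$ for large $\ell$. □

We can now prove the main result.

**Theorem 6.3.** *Let $N\ge2$, and let $B_1,\dots,B_N$ be infinite dimensional Banach spaces, numbered so that the indices $q_i=q(B_i)$ are nonincreasing.*

*i) There are absolute constants $c,c'>0$ with the following property. For every randomized method with $n\ge2$ evaluations there is a game in $\mathcal G$ on which, with probability at least $1/2$, its output $x$ satisfies*

$$\min\{\operatorname{Gap}(x),\operatorname{Nash}(x)\}\ge\frac{c\,n^{-2/q_2}}{(\log n)^{c'}}.$$

*The costs of this game are $C^2$ with Lipschitz continuous full gradients. The bound remains true if each evaluation also returns all the costs and their full gradients.*

*ii) For every finite $q>q_1$, Algorithm A attains $\operatorname{Gap}=O(n^{-2/q})$ on $\mathcal G$ with $n$ evaluations.*

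*iii) For every finite $q>q_2$, Algorithm B attains $\operatorname{Gap}=O(n^{-1/(q+1)})$ on $\mathcal G$ with $n$ evaluations.*

*iv) For either error measure, a worst case rate $O(n^{-a})$ with some $a>0$ is attainable on $\mathcal G$ if and only if at most one of the spaces is not superreflexive.*

*Proof.* Items (ii) and (iii) follow from Propositions 4.1 and 4.2. Item (iv) follows from (i), (iii) and Propositions 2.2 and 2.4(i).

For (i), after adjusting the constants, it suffices to treat methods with $n-1$ evaluations, where $n\ge n_0$. Take $\vartheta_1,\vartheta_2,\tau$ from Proposition 5.1, and put

$$\mu=(\log n)^{-c_0},\qquad h=n^{-1/q_2}/40,\qquad\eta=h^2\tau^2/(8n^2).$$

Apply Proposition 6.2 independently in $B_1$ and $B_2$, with $\tau/2$ in place of $\tau$. Let $\phi_s$ be the $s$-th term of the first sequence for odd $s$, and of the second sequence for even $s$. We regard $\phi_s$ as a functional on $B$. Define

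$$z_s(x)=\frac2h\langle\phi_s,x\rangle,\qquad\theta_i(x)=\frac{h^2}4\,\vartheta_i(z(x))\ \ (i=1,2),\qquad\theta_i=0\ \ (i>2).\tag{16}$$

By Proposition 5.1(i) and (ii), this game belongs to $\mathcal G$ and has the stated smoothness. By Proposition 6.2(i), some $x^*\in C$ satisfies $z(x^*)\in[2,2+\tau]^n$.

Fix a deterministic method. Run it while answering its $k$-th query with the game in which $\phi_{k+1},\dots,\phi_n$ are replaced by zero. This produces points $x_1,\dots,x_n$, where $x_k$ depends only on $\phi_1,\dots,\phi_{k-1}$. Proposition 6.2(ii), independence and Chebyshev's inequality show that, with probability at least $1/2$,

$$|z_s(x_k)|<\tau\qquad\text{for all }k\le s\le n.$$

On this event, Proposition 5.1(iii) shows that the costs used for the $k$-th answer agree with the true costs near $x_k$. So the run on the true game is the same, and its output $x=x_n$ satisfies $|z_n(x)|<\tau$.

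The point $y=x+\frac15(x^*-x)$ then has $z_n(y)\le1/2$. By Proposition 5.1(iv),

$$\operatorname{Gap}(x)\ge\langle F(y),x-y\rangle=\tfrac14\langle F(y),y-x^*\rangle\ge h^2\mu/8.$$

Next put $d=\|z(x)-z(x^*)\|_\infty\ge3/2$. Let each of the first two players separately move a fraction $\mu$ of the way towards its component of $x^*$. Proposition 5.1(i) and (iv) give

$$\operatorname{Nash}(x)\ge\frac{h^2}4\Big(\mu^2d^2-\tfrac12\mu^2d^2\Big)\ge h^2\mu^2/4.$$

The distribution of the games has finite support and does not depend on the method. Averaging over the random choice of the method proves (i). □

The games (16) have approximate equilibria of every accuracy. Indeed, the variational inequality for $T$ has a solution on the compact convex set $\overline{z(C)}$, and this solution can be approximated by points of $z(C)$. So the lower bound is not caused by a failure of existence.

The next example shows that the exponent of Algorithm B cannot be much improved in general.

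**Example 6.4.** *Let $B_1=\ell_1([0,1]^{\mathbb N})$ and $B_2=\ell_p([0,1])$ with $2\le p<\infty$, so that $q_2=p$. Every deterministic method with $n-1$ evaluations has $\operatorname{Gap}\ge\frac12n^{-1/p}$ on some game in $\mathcal G$.*

For distinct $t_1,\dots,t_n\in[0,1]$ and $0\le j<n$, let $g_j\in B_1^*$ be the indicator of the sequences beginning with $t_1,\dots,t_j$. Put $g_n=0$ and

$$\theta_2(x,y)=-\theta_1(x,y)=\tfrac12\sum_{j=1}^n\langle g_{j-1}-g_j,x\rangle\big(n^{-1/p}-y(t_j)\big).$$

This game is in $\mathcal G$, and $\operatorname{Gap}(x,y)=\sup_{C_1}\theta_2(\cdot,y)-\inf_{C_2}\theta_2(x,\cdot)$.

Choose $t_k$ after the $k$-th point is known, avoiding the countably many numbers that occur in the supports of the first $k$ points. The $k$-th answer then depends only on $t_1,\dots,t_k$, and the output has $y(t_n)=0$. Hence the supremum is at least $\frac12n^{-1/p}$. The infimum is at most zero, as one sees by taking the vector equal to $n^{-1/p}$ at each $t_j$ and zero elsewhere.

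## 7 Applications

Consider differential games in which player $i$ chooses an open-loop control $x^i$ in the unit ball of $L^{p_i}[0,1]$. The state $z(t)$ has arbitrary finite dimension and obeys

$$\dot z(t)=\sum_{i=1}^Nb_i(t)\,x^i(t),\qquad z(0)=0,\tag{17}$$

where the entries of $b_i$ lie in the conjugate Lebesgue space. Each player pays a terminal cost $\vartheta_i(z(1))$. A method has access to the model only through evaluations at feasible controls.

**Corollary 7.1.** *Consider the games (17) that belong to $\mathcal G$, with $N\ge2$.*

*i) An $\epsilon$-equilibrium can always be found with a number of evaluations polynomial in $1/\epsilon$ if and only if at most one $p_i$ belongs to $\{1,\infty\}$. Otherwise $\exp(\epsilon^{-c})$ evaluations are necessary for small $\epsilon$, with $c>0$ absolute.*

*ii) If all $p_i$ equal $p\in[2,\infty)$, then the optimal worst case Minty gap after $n$ evaluations is $n^{-2/p}$ up to a power of $\log n$, and Algorithm A attains it.*

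*Proof.* For $1<p<\infty$ we have $q(L^p)=\max\{2,p\}$, and this number is admissible. The spaces $L^1$ and $L^\infty$ are not superreflexive. The upper bounds therefore follow from Section 4 and Proposition 2.2.

The games (16) have the form (17) as soon as the functionals $\phi_s$ are given by integration against functions. This is automatic when $p_i<\infty$. In $L^\infty$ we obtain Proposition 6.2 directly. Divide $[0,1]$ into $n$ equal intervals, and each of these into $\ell\ge1/\eta$ equal parts. Let $\phi_j$ vanish outside the $j$-th interval and equal $\pm hn$ on its parts, with independent uniform signs. Then (i) of that proposition holds with $x^*$ equal to the signs, and $\mathbb E\langle\phi_j,x\rangle^2\le1/\ell$. The lower bounds now follow from the proof of Theorem 6.3(i). □

The model treated in Section 5 of [8] has an affine pseudo-gradient that is Lipschitz continuous in $L^2$. Corollary 7.1 shows that the norm in such a hypothesis matters. For two players with pointwise bounded controls, monotonicity and smoothness in the supremum norm alone do not allow any method with a polynomial worst case bound.
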